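\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\parskip \smallskipamount

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\NN{\mathcal{N}}
\def\PP{\mathscr{P}}
\def\LL{\mathsf{L}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf A first-jump proof of the deterministic limit
for BitTorrent-like file-sharing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kesidis, Konstantopoulos and Sousi showed that their Markov model of a
BitTorrent-like swarm, suitably scaled and with convergent initial states,
converges in probability to the solution of a quadratic differential
equation, uniformly on bounded time intervals. We give a short proof of this
theorem, for open and closed networks alike. It consists of expanding the
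squared distance from the chain to the solution and conditioning on the first
jump. No Poisson representation, law of large numbers, martingale theory or
Gronwall lemma is invoked. The resulting estimate also shows that the
solution stays nonnegative, and hence that it exists for all time.

\vspace*{2mm}
\noindent{\footnotesize {\em Keywords and phrases.}
{\sc fluid limit, peer-to-peer networks, Lyapunov function, first-jump analysis}}

\vspace*{2mm}
\noindent{\footnotesize {\em AMS subject classifications.}
Primary 60F17, 90B15; secondary 60J27}
\end{abstract}

\section{Introduction}

In a peer-to-peer network such as BitTorrent, a file is cut into chunks which
spread through a swarm of users much as infections spread through a
population. Kesidis, Konstantopoulos and Sousi \cite{KKS} modelled such a
swarm by a Markov chain which counts the peers holding each set of chunks.
Their main result \cite[Theorem 1]{KKS} says that, over a bounded time
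interval, a large swarm follows an ordinary differential equation (ODE),
provided that the rates are suitably scaled and the scaled initial states
converge. In this paper we give a simpler proof of that result.

Limit theorems of this kind are due to Kurtz \cite{Kurtz70}, and we know of
three comparatively elementary routes to them. The one taken in \cite{KKS},
as in \cite[Chapter 11]{EK}, represents the chain by time-changed Poisson
processes. It then uses their functional law of large numbers, a stopping time
and Gronwall's lemma. The second, for which see Darling and Norris
\cite[Theorem 4.1]{DN}, identifies the martingale part of the chain and bounds
its second moment. It then uses Doob's $L^2$ inequality, a stopping time and
Gronwall's lemma. The third works with means and variances. In this way
Armbruster \cite{Arm} controls the mean square error on a bounded state
space, though not the supremum of the error along a path. Kara and Martins
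\cite{KM} control the supremum, for a population of fixed size, by combining a
variance bound, a bias bound, a time grid and a Poisson tail estimate.

All three routes first bound the noise and then study how the dynamics
propagate it. We do not separate these tasks. A single function of time and
state,
\[
f(t,y)=\epsilon^{-2}e^{K(T-t)}\big(\|y-x_t\|^2+1/N\big),
\]
where $x_t$ solves the ODE, $N$ is the scale and $K$ is a constant, is shown
to dominate the probability of leaving the $\epsilon$-tube around the solution
by time $T$. The proof is an induction on the number of jumps. It uses the
rates only inside the tube, so their unboundedness requires no further
argument. We take for granted only the description of a Markov chain by its
holding times and jumps, and the local existence theorem for ODEs.

The ingredients have a history. Bounding exit probabilities over a finite
horizon by a Lyapunov function is Kushner's method \cite{Kushner}. Our
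Lemma~\ref{exit} is a version of his inequality, which is usually derived from
Dynkin's formula and a supermartingale inequality. We prove it instead by the
textbook induction for the minimality of hitting probabilities
\cite[Theorem 1.3.2]{Norris}. The closest use of the method known to us is by
Liu, Jafarpour and Chen \cite{LJC}, who confine diffusions and discrete-time
systems to a tube by martingale arguments applied to a time-weighted function
of the distance from the noiseless trajectory. The idea of reading off the
range of the solution from that of the random process appears in Warnke
\cite[Lemma 13]{Warnke}. Our contribution is to combine these ideas into a
short and complete proof of the fluid limit.

Section \ref{model} recalls the model and proves the bound on exit
probabilities. The fluid limit is stated and proved in Section \ref{fluid}.
Section \ref{final} contains remarks on the rate of convergence and on other
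models, which the proof does not need. The Appendix checks that the drift of
the chain is the vector field of \cite{KKS}.

\section{The stochastic model}\label{model}

\subsection{Notation}
The file is a set $F$ of $n\ge1$ chunks, and $\PP(F)$ is the collection of its
subsets. An $A$-peer is one who holds exactly the chunks in $A$. The symbol
$\subset$ allows equality, and we abbreviate $A\cup\{a\}$ and
$A\setminus\{a\}$ to $A+a$ and $A-a$. We write $A\not\sim B$ if neither set
contains the other. The space $\R^{\PP(F)}$ has standard basis $(e_A)$, inner
product $\langle\cdot,\cdot\rangle$ and Euclidean norm $\|\cdot\|$. The norm
$|x|:=\sum_A|x^A|$ used in \cite{KKS} satisfies $|x|\le2^{n/2}\|x\|$.

\subsection{The Markov chain rates}
Fix $\alpha\in\R_+^{\PP(F)}$, $\beta>0$ and $\gamma,\delta\ge0$. In state
$x\in\Z_+^{\PP(F)}$ the number of $A$-peers is $x^A$, and the chain jumps to
$x+\zeta$ at rate $Q_\zeta(x)$, as follows.
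\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{lll}
\text{event} & \zeta & Q_\zeta(x)\\ \hline
\text{arrival} & e_A & \alpha^A\\
\text{departure} & -e_F & \delta x^F\\
\text{download} & e_{A+a}-e_A &
\displaystyle\beta\sum_{B\supset A+a}\frac{x^Ax^B}{|B\setminus A|}\\
\text{swap} & (e_{A+a}-e_A)+(e_{B+b}-e_B) &
\displaystyle\gamma\,\frac{x^Ax^B}{|A\setminus B|\,|B\setminus A|}
\end{array}
\]
In a download, $a\notin A$. In a swap, $a\in B\setminus A$ and
$b\in A\setminus B$; interchanging $(A,a)$ and $(B,b)$ gives the same swap,
which is counted once. Let $\NN$ be the finite set of these vectors $\zeta$.
The chain does not explode, because arrivals occur at a constant rate and each
peer gains at most $n$ chunks and departs at most once.

For $N\in\N$, let $X_{N,t}$ be the chain with parameters
$(N\alpha,\beta/N,\gamma/N,\delta)$. By the table, $X_{N,t}/N$ jumps
\begin{equation}\label{scaled}
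\text{from } y \text{ to } y+\zeta/N \text{ at rate } NQ_\zeta(y),
\qquad \zeta\in\NN.
\end{equation}

\subsection{A bound on exit probabilities}
Let $(Y_t)$ be any non-explosive, right-continuous Markov chain on a countable
set $S$, with rates $q(y,z)$, $z\ne y$, and with finitely many possible jumps
from each state. For $f:[0,T]\times S\to\R$, continuously differentiable in
time, put
\[
\LL f(t,y):=\partial_tf(t,y)+\sum_{z\ne y} q(y,z)\big(f(t,z)-f(t,y)\big).
\]

\begin{lemma}\label{exit}
Suppose that $f\ge0$, and that $\LL f\le0$ at every point where $f<1$.
If $Y_0=y$, then
\[
P\big(f(t,Y_t)\ge1\text{ for some }t\in[0,T]\big)\le f(0,y).
\]
\end{lemma}

\begin{proof}
Start the chain from $y$ at time $t$, and let $p_k(t,y)$ be the probability
that $f(u,Y_u)\ge1$ at some time $u\in[t,T]$ strictly before the $k$-th jump,
with $p_0:=0$. As there is no explosion, $p_k(0,y)$ increases to the
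probability in the statement. So it suffices to show that $p_k\le f$ implies
$p_{k+1}\le f$.

Fix $(t,y)$ and let $c:=\sum_{z\ne y}q(y,z)$. Let $s$ be the first
$u\in[t,T]$ with $f(u,y)\ge1$, or $s:=T$ if there is none; note that $s$ is
not random. With probability $e^{-c(s-t)}$ the chain makes no jump by time
$s$, and then the event defining $p_{k+1}$ can occur only if $f(s,y)\ge1$.
Otherwise we condition on the time $u$ and the destination $z$ of the first
jump, and use $p_k(u,z)\le f(u,z)$. This gives
\[
p_{k+1}(t,y)\le e^{-c(s-t)}f(s,y)
+\int_t^se^{-c(u-t)}\sum_{z\ne y}q(y,z)f(u,z)\,du.
\]
For $t\le u<s$ we have $f(u,y)<1$, hence $\LL f(u,y)\le0$. This says precisely
that the integrand is at most $-\partial_u\big[e^{-c(u-t)}f(u,y)\big]$.
The right hand side is therefore at most $f(t,y)$.
\end{proof}

\section{Macroscopic description: fluid limit}\label{fluid}

The drift of the chain is the polynomial vector field
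\begin{equation}\label{drift}
v(x):=\sum_{\zeta\in\NN}\zeta\,Q_\zeta(x),\qquad x\in\R^{\PP(F)}.
\end{equation}
Its components, computed in the Appendix, are those given in \cite{KKS}:
\begin{multline}\label{components}
v^A(x)=\alpha^A-\delta x^F\mathbf 1(A=F)
-x^A\big(\beta\phi_d^A(x)+\gamma\phi_s^A(x)\big)\\
+\beta\sum_{B:\,A\subset B}\frac{\psi_d^A(x)\,x^B}{1+|B\setminus A|}
+\gamma\sum_{B:\,A\not\subset B}\frac{\psi_s^{A,B}(x)\,x^B}{1+|B\setminus A|},
\end{multline}
where\footnote{The sum defining $\phi_d^A$ is printed in \cite{KKS} over
$B\supset A$. Strict inclusion is meant: an $A$-peer cannot download from
another $A$-peer, and the examples in \cite{KKS} omit the term $B=A$.}
\begin{align*}
\phi_d^A(x)&:=\sum_{B\supsetneq A}x^B, &
\phi_s^A(x)&:=\sum_{B\not\sim A}x^B,\\
\psi_d^A(x)&:=\sum_{a\in A}x^{A-a}, &
\psi_s^{A,B}(x)&:=\sum_{a\in A\cap B}x^{A-a}.
\end{align*}

\begin{theorem}[Kesidis, Konstantopoulos and Sousi]\label{main}
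For each $x_0\in\R_+^{\PP(F)}$, the equation $\dot x=v(x)$ has exactly one
solution $(x_t,\,t\ge0)$ starting from $x_0$. It is analytic and stays in
$\R_+^{\PP(F)}$. If $X_{N,0}/N\to x_0$, then, for all $T,\epsilon>0$,
\[
\lim_{N\to\infty}P\Big(\sup_{0\le t\le T}|N^{-1}X_{N,t}-x_t|>\epsilon\Big)=0.
\]
\end{theorem}

\begin{proof}
Since $v$ is polynomial, the local theory of ODEs
\cite[Chapters 2 and 4]{Teschl} provides a unique maximal solution $x_t$ in
$\R^{\PP(F)}$, defined on an interval $[0,t^*)$. It is analytic, and it is
unbounded if $t^*<\infty$.

{\em The estimate.}
Fix $0<T<t^*$ and $0<\epsilon\le1$, and put
$\sigma(y):=\sum_\zeta\|\zeta\|^2Q_\zeta(y)$. Choose $K>0$ so that, on the
ball $\|y\|\le1+\max_{t\le T}\|x_t\|$, the field $v$ is $K/2$-Lipschitz and
$\sigma\le K$. This choice does not involve $N$ or $\epsilon$. Consider the
chain $Y_t:=X_{N,t}/N$, with a non-random initial state, and the function
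\[
h(t,y):=\|y-x_t\|^2+1/N.
\]
We have $\partial_th=-2\langle y-x_t,v(x_t)\rangle$ and, expanding the square,
\begin{equation}\label{square}
N\big(h(t,y+\zeta/N)-h(t,y)\big)=2\langle y-x_t,\zeta\rangle+\|\zeta\|^2/N.
\end{equation}
So, by \eqref{scaled} and \eqref{drift}, whenever $\|y-x_t\|\le1$,
\begin{equation}\label{key}
\LL h(t,y)=2\langle y-x_t,\,v(y)-v(x_t)\rangle+\sigma(y)/N\le Kh(t,y).
\end{equation}
Let $f:=\epsilon^{-2}e^{K(T-t)}h$. Where $\|y-x_t\|\ge\epsilon$ we have
$f\ge1$. Everywhere else \eqref{key} gives
$\LL f=\epsilon^{-2}e^{K(T-t)}(\LL h-Kh)\le0$. Lemma \ref{exit} now yields
\begin{equation}\label{bound}
\boxed{\;
P\Big(\sup_{0\le t\le T}\|Y_t-x_t\|>\epsilon\Big)
\le\frac{e^{KT}}{\epsilon^2}\Big(\|Y_0-x_0\|^2+\frac1N\Big).\;}
\end{equation}
The right hand side tends to zero if $Y_0\to x_0$ as $N\to\infty$. Since the
two norms are equivalent, the asserted convergence holds for every $T<t^*$.

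{\em Global existence.}
Apply \eqref{bound} with $X_{N,0}=\lfloor Nx_0\rfloor$, rounding each
coordinate. For large $N$ the bound is less than $1$, so $x_T$ lies within
$\epsilon$ of a possible value of $Y_T$, which is a nonnegative vector. As
$\epsilon$ and $T$ are arbitrary, $x_t\in\R_+^{\PP(F)}$ for all $t<t^*$.
Downloads and swaps do not change the number of peers, so \eqref{drift} gives
\[
\frac{d}{dt}|x_t|=\sum_Av^A(x_t)=|\alpha|-\delta x_t^F\le|\alpha|.
\]
Thus $|x_t|\le|x_0|+|\alpha|t$ on $[0,t^*)$, which forces $t^*=\infty$.
\end{proof}

\paragraph{\em Comment:}
The proof makes no distinction between open and closed networks, and allows
$\delta=0$ as well as initial points on the boundary of the orthant. It also
covers random initial states with $X_{N,0}/N\to x_0$ in probability. Indeed,
given $X_{N,0}$, the conditional probability of a deviation is at most the
minimum of $1$ and the right hand side of \eqref{bound}, and bounded
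convergence applies.

\section{Final remarks}\label{final}

\subsection{Rates of convergence}
Inequality \eqref{bound} already gives a rate, a question taken up in the
final section of \cite{KKS}. Exponential bounds are known as well
\cite[Theorem 4.2]{DN}. One follows from Lemma \ref{exit} on exponentiating
$h$, a familiar device in the theory of barrier functions \cite{ST}.

\begin{corollary}
Let $T>0$ and $0<\epsilon\le1$, let $x_t$ and $K$ be as above, and let
$Y_t=X_{N,t}/N$ have a non-random initial state. Then
\[
P\Big(\sup_{0\le t\le T}\|Y_t-x_t\|>\epsilon\Big)
\le\exp\bigg(\frac{1+N\|Y_0-x_0\|^2-N\epsilon^2e^{-2KT}}{11}\bigg).
\]
\end{corollary}

\begin{proof}
Put $\theta_t:=e^{-2Kt}/11$ and $f:=\exp(N\theta_th-N\theta_T\epsilon^2)$.
Where $\|y-x_t\|\ge\epsilon$ we have $f\ge1$. Elsewhere $h\le2$. Since
$\|\zeta\|^2\le6$, the quantity $\Delta_\zeta$ displayed in \eqref{square}
then satisfies, by the Cauchy--Schwarz inequality,
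\[
\Delta_\zeta^2\le\|\zeta\|^2\big(2\|y-x_t\|+\sqrt6/N\big)^2
\le10\|\zeta\|^2h\le120.
\]
Hence $|\theta_t\Delta_\zeta|\le1$. Using $e^u-1\le u+u^2$ for $|u|\le1$, and
then \eqref{key}, we obtain
\begin{align*}
\frac{\LL f}{N\theta_tf}
&=-2Kh+\partial_th
+\sum_\zeta Q_\zeta(y)\frac{e^{\theta_t\Delta_\zeta}-1}{\theta_t}\\
&\le-2Kh+\LL h+10\,\theta_t\,\sigma(y)h
\le\big(-2+1+\tfrac{10}{11}\big)Kh\le0.
\end{align*}
So Lemma \ref{exit} applies, and $f(0,Y_0)$ is the stated bound.
\end{proof}

For non-random initial states with $X_{N,0}/N\to x_0$, these bounds are
summable in $N$. By the Borel--Cantelli lemma, the convergence in Theorem
\ref{main} is then almost sure, however the chains are placed on a common
probability space. The constant $K$ may depend on $n$, $T$, $x_0$ and the
parameters, and nothing is claimed uniformly in these.

\subsection{Other rates}
The particular form of the rates played no part in the derivation of
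\eqref{bound}. That estimate holds for any non-explosive chain of the form
\eqref{scaled} in $\R^d$, with finitely many jump vectors and with functions
$Q_\zeta$ that are locally Lipschitz on $\R^d$, over any interval $[0,T]$ on
which the solution of the ODE exists.

\appendix

\section{Drift calculation}

We derive \eqref{components} from \eqref{drift} by following one receiving
peer at a time. Split each swap vector into its two brackets, as in the table.
Fix sets $C,B$ and a chunk $a\in B\setminus C$, and collect the terms in which
a $C$-peer receives $a$ from a $B$-peer. If $C\subset B$, there is one such
term, a download. If not, there are $|C\setminus B|$ swaps, one for each chunk
given in return, and this number cancels the same factor in the denominator of
the swap rate. So, with $\kappa(C,B):=\beta$ if $C\subset B$ and
$\kappa(C,B):=\gamma$ otherwise,
\[
v(x)=\alpha-\delta x^Fe_F
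+\sum_{C,B}\ \sum_{a\in B\setminus C}
\kappa(C,B)\frac{x^Cx^B}{|B\setminus C|}\,(e_{C+a}-e_C).
\]
It remains to read off the coefficient of $e_A$ in the sum. The terms with
$C=A$ contribute
\[
-x^A\sum_{B\not\subset A}\kappa(A,B)\,x^B
=-x^A\big(\beta\phi_d^A(x)+\gamma\phi_s^A(x)\big).
\]
In the terms with $C+a=A$ we have $a\in A\cap B$ and $C=A-a$, so that
$|B\setminus C|=1+|B\setminus A|$ and $\kappa(C,B)=\kappa(A,B)$. They
contribute
\[
\sum_B\kappa(A,B)\frac{\psi_s^{A,B}(x)\,x^B}{1+|B\setminus A|}.
\]
Since $\psi_s^{A,B}=\psi_d^A$ when $A\subset B$, this is the second line of
\eqref{components}.

\end{document}
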